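# Gaussian processes under monotonicity constraints in high dimension: a spurious trend and its exact size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) models that satisfy inequality constraints everywhere are limited to few input variables, and this is usually attributed to the cost of tensorized knots. We show that there is also a statistical obstruction, which persists under exact computation. We consider stationary product kernels of class $C^4$ in dimension $D$, with variance $\sigma^2$ and length-scales of order $\sqrt D$. The data have polynomial size and magnitude, and either the noise is at least inverse polynomial or the design is well spread. For large $D$ and every choice of knots, conditioning on monotonicity gives every variable, relevant or not, a slope of at least $c\sigma$. For a bounded target and fixed $\sigma$, the squared error of the posterior mean is therefore at least of order $D$, while the posterior variance is at most $\sigma^2$. For two knots per variable, equal length-scales and $D^\kappa$ uniform design points ($\kappa>2$ not an integer), we identify the limit exactly. The slope is the ground state energy of an explicit spin glass, and the average coverage of credible intervals tends to zero. In this last setting, for exact observations of $x\mapsto x_1$, the constrained mode and the unconstrained kriging mean are both consistent.

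## 1 Introduction

A natural way to use the knowledge that a function is monotone is to condition a Gaussian process (GP) on this property. The finite-dimensional construction of [21, 19] does so on the whole input space, by means of hat basis functions on a tensor grid. In small dimension, it has been observed to improve both predictions and credible intervals.

Much of the later work aims at larger dimension $D$. Bachoc, López-Lopera and Roustant [2] introduce the MaxMod algorithm, which activates variables and inserts knots one at a time. They prove that it eventually activates every variable and that its mode converges to the optimal constrained interpolant. They also use the selected knots to sample the posterior distribution. Additive and block-additive models [20, 11] reach higher dimensions by removing interactions. Error bounds for the mode are given in [13], and convergence of posterior distributions for a spectral approximation on an interval is proved in [16]. In all these convergence results the dimension is fixed.

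This leaves a basic question open. If the constrained posterior distribution could be computed in high dimension, would it be a good one?

In this paper, we give a negative answer for smooth product kernels with length-scales of order $\sqrt D$. This is the scaling for which two typical points have a correlation bounded away from $0$ and $1$, and it is the one recommended for high-dimensional GP models in [15].

Theorem 1 shows that the posterior distribution assigns a slope of at least $c\sigma$ to every variable. It holds for all knots, including the infinite-dimensional GP. It also holds for all data sets of polynomial size and magnitude, provided that the noise is not superpolynomially small or that the design is well spread. Each irrelevant variable then adds a fixed amount to the squared error. The posterior variance gives no warning, since it stays below $\sigma^2$. Thus dimension reduction matters for the validity of these models, in addition to their cost.

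Theorem 2 gives the exact limit for two knots per variable, equal length-scales and $n=\lfloor D^\kappa\rfloor$ uniform points, with $\kappa>2$ not an integer. The posterior mean is $a(x_1+\dots+x_D)+o(\sqrt D)$ in $L^2$, for all observed values bounded by $D^{1/4}$. The constant $a>0$ is given by the Parisi formula. For exact observations of $f_0(x)=x_1$, we obtain the following comparison (Corollary 1).

| Predictor | Monotone everywhere | Squared $L^2$ error |
|---|---|---|
| Unconstrained kriging mean | not guaranteed | tends to $0$ |
| Constrained mode | yes | tends to $0$ |
| Constrained posterior mean | yes | $(a^2/3+o(1))\,D$ |

Let us describe the mechanism. Polynomially many observations leave the high-order interactions undetermined. Their contribution to a partial derivative is of order $D^{-1/2}$ at a typical point, but of order one at the worst of the $2^D$ vertices. Monotonicity everywhere must compensate for this worst vertex. A linear trend does so at a much smaller cost in probability than suppressing the interactions.

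The closest earlier result is the mass-shifting phenomenon of Zhou, Ray, Pati and Bhattacharya [25]. They show that marginals of certain banded Gaussian vectors, truncated to an orthant, move away from the origin. They relate this to a posterior bias on flat parts of univariate functions; see also [22] for a comparison of mean and mode. Their theorem concerns prior marginals as the number of coefficients grows, whereas ours concern posterior error as the number of inputs grows. Recently, Kim and Mak [17] reported monotone GP models that predict worse than an unconstrained GP in dimension $11$, and suggested coarse grids as the cause. Theorem 1 exhibits an asymptotic effect that no refinement of the grid removes.

We draw on several ideas from other areas. The effect is a form of entropic repulsion [4]. The dependence on $\lfloor\kappa\rfloor$, and the role of high degrees as additional noise, are known for unconstrained kernel regression [12]. The proof of Proposition 1 uses the link between chaos and multiple valleys [7], together with the Hermite expansion and sign symmetry of [9, 10]. A related lower tail bound for spherical spin glasses appears in [14].

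The model is defined in Section 2 and the results are stated in Section 3. Section 4 discusses their scope. The technical tools and all proofs are in the appendix.

## 2 Constrained Gaussian processes in high dimension

### 2.1 Knots and multiaffine extension

The input space is $[-1,1]^D$. Integrals over it, and the norm $\|\cdot\|_2$, refer to the uniform probability measure. The Euclidean norm is $|\cdot|$. We write
$$\ell(x)=x_1+\dots+x_D,\qquad x^A=\prod_{j\in A}x_j,\qquad b_i(f)=3\int x_if(x)\,dx .$$
Thus $b_i(f)$ is the slope in $x_i$ of the best affine approximation of $f$, and $\|f\|_2^2\ge\frac13\sum_ib_i(f)^2$.

The knots form a set $F=F_1\times\dots\times F_D$, where each $F_j\subseteq[-1,1]$ is closed and contains $\pm1$. We use the multiaffine extension $P_F$ of [2], written in probabilistic form. Given $x$, let $U_1,\dots,U_D$ be independent, with $U_j$ of mean $x_j$ and supported on the nearest left and right neighbors of $x_j$ in $F_j$. Then
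$$P_Ff(x)=\mathbb E f(U).$$
For finite $F$, this is interpolation by tensorized hat functions. For $F=[-1,1]^D$, it is the identity. The map $P_F$ preserves upper and lower bounds on the difference quotients in each variable.

### 2.2 The posterior distribution, its mean and its mode

Let $\xi$ be a centered GP on $\mathbb R^D$ with kernel $k$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $Y=P_F\xi$. For a design $X=(x^{(1)},\dots,x^{(n)})$, the observation model is
$$y=Y(X)+\tau\omega,\qquad\omega\sim\mathcal N(0,I_n),\quad\tau\ge0, \tag{1}$$
with $\omega$ independent of $\xi$. The case $\tau=0$ is interpolation.

Let $\mathcal C$ be the set of continuous functions that are non-decreasing in each variable. We denote by $\Pi$ the conditional distribution given (1) and $Y\in\mathcal C$, and by $\overline Y$ the mean of $Y$ under $\Pi$.

The mode is $\widehat Y=P_Fh$, where $h$ minimizes $\|h\|_{\mathcal H}^2+\tau^{-2}|y-P_Fh(X)|^2$ subject to $P_Fh\in\mathcal C$. For $\tau=0$, the second term is replaced by the constraint $P_Fh(X)=y$. Dropping the constraint $P_Fh\in\mathcal C$ gives the kriging mean.

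### 2.3 Technical conditions

We fix positive constants $\lambda_-\le\lambda$, $\lambda_4$ and $M\ge1$.

**Condition 1 (kernel).** We have
$$k(x,x')=\sigma^2\prod_{j=1}^Dr_j\Big(\frac{x_j-x_j'}{\sqrt D}\Big).$$
Each $r_j$ is a correlation function of class $C^4$, with $\lambda_j:=-r_j''(0)\in[\lambda_-,\lambda]$ and $r_j^{(4)}(0)\le\lambda_4$.

This covers the squared exponential kernel and the product Matérn kernels with smoothness $\nu>2$, with possibly unequal length-scales of order $\sqrt D$.

**Condition 2 (data).** We have $n\le D^M$ and $|y|_\infty\le\sigma D^M$, and at least one of the following holds.

(a) $\tau\ge\sigma D^{-M}$.

(b) The design is *well spread*: for all $t$ and all $s\ne t$,
$$|x^{(t)}|^2\ge D/4,\qquad|\ell(x^{(t)})|\le\sqrt D\log D,\qquad|x^{(s)}\cdot x^{(t)}|\le\sqrt D\log D .$$

Under (a), the design is arbitrary. Under (b), interpolation is allowed. By Hoeffding's inequality, $n\le D^M$ independent uniform points are well spread with probability tending to one.

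## 3 Asymptotic results

### 3.1 The gap between the mean and the minimum of a Gaussian field

We start with an intermediary result. For a function on $\{-1,1\}^D$, we write $\operatorname{av}$ for its average.

**Proposition 1 (stability of the gap).** *Fix an integer $p\ge3$. On $\{-1,1\}^D$, let $G_J(\varepsilon)=\sum_Aw_AJ_A\varepsilon^A$, where $w_A^2\le(\lambda/D)^{|A|}$. For a standard Gaussian vector $J$, put*
$$E_p=\mathbb E\max_\varepsilon\sum_{|A|\ge p}w_AJ_A\varepsilon^A .$$
*There is $C=C(p,\lambda)$ such that, for $D\ge C$ and $D^{-1/(8p)}\le\delta\le1/2$, some function $\Psi$ satisfies:*

1. *$\Psi(J)\le\operatorname{av}G_J-\min G_J$ for all $J$;*
2. *$|\Psi(J)-\Psi(J')|^2\le\delta^{-8}D^{1-p}\sum_A2^{-|A|}(J_A-J_A')^2$ for all $J,J'$;*
3. *$\mathbb E\Psi(J)\ge E_p-C\delta\sqrt D$.*

In our applications, $E_p$ is of order $\sqrt D$. The Lipschitz constant in item 2 can be made smaller than any given power of $D$ by increasing $p$. Hence a perturbation of polynomial norm cannot close the gap.

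### 3.2 A spurious trend for all knots

**Theorem 1.** *Assume Conditions 1 and 2. There are $c>0$ and $D_0$, depending only on $(\lambda_-,\lambda,\lambda_4,M)$, such that for $D\ge D_0$ and every $F$, the distribution $\Pi$ is well defined and*
$$\Pi\Big(\min_{1\le i\le D}b_i(Y)\ge2c\sigma\Big)\ge1-e^{-D}.$$
*Moreover, $\operatorname{Var}_\Pi Y(x)\le\sigma^2$ for all $x$, whereas every $f_0\in L^2$ satisfies*
$$\|\overline Y-f_0\|_2\ge c\sigma\sqrt{D/3}-\|f_0\|_2 .$$
*If $f_0$ depends on at most $d$ variables, then*
$$\|\overline Y-f_0\|_2^2\ge c^2\sigma^2(D-d)/3 . \tag{2}$$
*Finally, if $\mathcal C$ is replaced by the set of non-negative continuous functions and Condition 2(a) holds, then $\int\overline Y\ge c\sigma\sqrt D$.*

The theorem is deterministic in the data and uniform in the parameters. It therefore applies to estimated covariance parameters, as long as they satisfy Conditions 1 and 2. It also applies to knots chosen from the data, for instance by MaxMod once all $D$ variables are active.

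Decreasing $\sigma$ decreases the bound (2), but does not repair the uncertainty quantification. For $d\le D/2$, the squared error exceeds the integrated posterior variance by a factor of at least $c^2D/6$.

**Remark 1.** For $F=\{-1,1\}^D$, the slope $b_1(Y)$ equals $Y(1,0,\dots,0)-Y(0)$. So even if this slope is measured directly to be zero, with noise level $\sigma D^{-M}$, the posterior distribution places it above $2c\sigma$. With $\tau=0$, the same two observations would give the constraint probability zero. This is why some assumption on the design is needed for interpolation.

### 3.3 The exact limit for two knots per variable

We now take $F=\{-1,1\}^D$, which is the smallest grid with all variables active. For an integer $m\ge2$, define
$$\zeta_m(s)=\lambda e^{-\lambda}\sum_{j\ge m+1}\frac{(\lambda s)^j}{j!},\qquad a_m=\lim_{N\to\infty}\frac1N\,\mathbb E\max_{\varepsilon\in\{-1,1\}^N}H_N(\varepsilon),$$
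where $H_N$ is the centered Gaussian field with covariance $N\zeta_m(\varepsilon\cdot\varepsilon'/N)$. This is a mixed $p$-spin model. The limit exists and is given by the zero-temperature Parisi formula [23, 1]. It is positive, by Step 2 of the proof of Theorem 1 and Step 1 of the proof of Theorem 2.

**Theorem 2.** *Assume Condition 1 with $\sigma=1$ and $r_1=\dots=r_D=r$, where $r$ is fixed and $-r''(0)=\lambda$. Let $F=\{-1,1\}^D$. Fix $\tau\ge0$ and a non-integer $\kappa>2$, and put $m=\lfloor\kappa\rfloor$. Let $X$ consist of $n=\lfloor D^\kappa\rfloor$ independent uniform points of $[-1,1]^D$. Then, in probability as $D\to\infty$,*
$$\sup_{|y|_\infty\le D^{1/4}}\ \frac1D\,\|\overline Y-a_m\ell\|_2^2\longrightarrow0 .$$

In particular, the order $D$ in (2) is sharp. The limit depends neither on the observed values nor on the noise level.

### 3.4 Comparison with the mode

**Corollary 1.** *In the setting of Theorem 2, let $y=f_0(X)+\tau\omega$ with $\|f_0\|_\infty\le1$. The following limits hold in probability.*

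1. *$\|\overline Y-f_0\|_2^2/D\to a_m^2/3$.*
2. *For any fixed level in $(0,1)$, the volume of the set of $x$ whose equal-tailed credible interval contains $f_0(x)$ tends to $0$.*
3. *If $\tau=0$ and $f_0$ is a fixed non-decreasing multiaffine function of $d<\kappa$ variables, then $\|\widehat Y-f_0\|_2\to0$. The same holds for the kriging mean.*

With noise, the error of the mode is bounded for all knots. This follows from a standard stability argument [5].

**Proposition 2.** *Fix $F$, $\tau>0$ and a kernel satisfying Condition 1. Let the pairs $(x^{(t)},y_t)$, $t\le n+1$, be independent and identically distributed, and compute $\widehat Y$ from the first $n$. Then*
$$\mathbb E\big(y_{n+1}-\widehat Y(x^{(n+1)})\big)^2\le(1+\sigma^2/\tau^2)^2\,\mathbb Ey_1^2 .$$
*The same holds for the kriging mean.*

## 4 Conclusion

Under Conditions 1 and 2, conditioning on a correct monotonicity constraint makes the posterior distribution unreliable in high dimension. Good behavior of the mode is then no evidence that posterior samples or credible intervals can be trusted.

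The results have the following limits. They are asymptotic, and we have not estimated the dimension at which the effect becomes visible. They do not concern additive kernels, constraints imposed at a limited number of virtual points, or models in which the irrelevant variables have been removed or given much longer length-scales. The exact constant remains open for finer grids, for integer $\kappa$, and for $\kappa<2$, although Theorem 1 covers these cases.

## Appendix A. Technical tools

By scaling, we take $\sigma=1$, except in the proof of Proposition 2. The dimension $D$ is large. The constants $c,C$ depend only on the fixed parameters and may change from line to line. We write $a\prec b$ if $a\le(\log D)^Cb$.

### A.1 Standard inequalities

We use Anderson's inequality, the Cameron–Martin formula and the Sudakov–Fernique inequality [3, 18], together with the following facts.

* **Concentration** [18]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ls$ with probability at most $e^{-s^2/2}$, and likewise from below. The $s$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-s^2/2}$.
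* **Symmetrization** [18]. For a seminorm $\Theta$, independent centered vectors $Z_t$ and independent standard Gaussian multipliers $\gamma_t$, we have $\mathbb E\Theta(\sum Z_t)^2\le2\pi\,\mathbb E\Theta(\sum\gamma_tZ_t)^2$.
* **Matrix Chernoff bounds** [24, Theorem 5.1.1]. Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$. Then $\mathbb E\|S\|\le2\|\mathbb ES\|+L\log N$. If $\mathbb ES=nI$, then $S\succeq nI/2$ with probability at least $1-Ne^{-n/(8L)}$.

### A.2 Elementary symmetric polynomials

For a vector $\alpha$ with at most $D$ entries, put
$$e_j(\alpha)=\sum_{|A|=j}\alpha^A,\qquad\eta(\alpha)=\frac{|\sum_i\alpha_i|}{D}+\frac1{\sqrt D}.$$
The entrywise product is denoted by $\circ$. If the entries of $\alpha$ are independent, centered and bounded by one, Hoeffding's inequality gives
$$\mathbb E\,\eta(\alpha)^s\le(Cs/D)^{s/2},\qquad s\ge1. \tag{3}$$
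Counting tuples with a repeated index gives
$$\Big|j!\,e_j(\alpha)-\Big(\sum_i\alpha_i\Big)^j\Big|\le j^2D^{j-1}|\alpha|_\infty^j. \tag{4}$$
We set $\Lambda=2\lambda/D$, $K_j=\Lambda^je_j$ and $K_{\ge p}=\sum_{j\ge p}K_j$.

**Lemma 1.** *Let $|\alpha|_\infty\le2$. Then $|e_j(\alpha)|\le e^3(D\eta(\alpha))^j$. If $0\le c_j\le\Lambda^j$, then $|\sum_{j\ge p}c_je_j(\alpha)|\le C\eta(\alpha)^p$.*

**Proof.** For complex $z$, we have $|\prod_i(1+z\alpha_i)|\le\exp(|z||\sum_i\alpha_i|+2D|z|^2)$. Cauchy's estimate on the circle $|z|=1/(D\eta)$ gives the first claim. If $2\lambda\eta\le1/2$, the second follows by summing a geometric series. Otherwise, bound the sum by $\sum_j\Lambda^j(2D)^j/j!=e^{4\lambda}\le C\eta^p$. ∎

### A.3 A change of measure

Regard $W'=(\xi,\omega)$ as a standard Gaussian element with Cameron–Martin space $\mathcal H\oplus\mathbb R^n$, whose norm we denote by $|\cdot|$. Let
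$$\mathcal N=\{(h,\omega):P_Fh(X)+\tau\omega=0\}.$$
This subspace has codimension $n$; for $\tau=0$, this follows from Lemma 3 below. Let $V$ be $W'$ minus its component along $\mathcal N^\perp$. The norm $\chi$ of that component satisfies $\mathbb P(\chi>\sqrt n+s)\le e^{-s^2/2}$. We call a pair $(h,\omega)$ *feasible* if $P_Fh\in\mathcal C$. Under $\Pi$, the pair $(\xi,\omega)$ is denoted by $W$.

**Lemma 2.** *Let $W_0=(g,\omega_0)\in\mathcal H\oplus\mathbb R^n$ satisfy $P_Fg(X)+\tau\omega_0=y$. Let $B$ be a closed symmetric convex set of functions with $P_F(g+B)\subseteq\mathcal C$ and $p_B:=\mathbb P(\xi\in B)>0$. Then $\Pi$ is well defined and, for every measurable set $E$,*
$$\Pi(W-W_0\in E)\le p_B^{-1}\,\mathbb E\big[\mathbf 1\{V\in E,\ W_0+V\text{ feasible}\}\,e^{-\langle W_0,V\rangle}\big], \tag{5}$$
$$\Pi(W-W_0\in E)\le p_B^{-1}e^{|W_0|^2}\,\mathbb P(V\in E,\ W_0+V\text{ feasible})^{1/2}. \tag{6}$$

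**Proof.** Condition on (1) alone. By the Cameron–Martin formula, $(\xi,\omega)-W_0$ then has a density proportional to $e^{-\langle W_0,V\rangle}$ with respect to the law of $V$. After restriction to feasible pairs, the normalizing constant is at least $\mathbb E[\mathbf 1\{V\in B\times\mathbb R^n\}e^{-\langle W_0,V\rangle}]$. By symmetry, this is at least $\mathbb P(V\in B\times\mathbb R^n)$, which is at least $p_B$ by Anderson's inequality. This proves (5), and the Cauchy–Schwarz inequality gives (6). ∎

### A.4 Interpolation with small slopes

**Lemma 3.** *Assume Condition 1, and let $X$ be well spread with $n\le D^M$. There is a linear map $I:\mathbb R^n\to\mathcal H$ with the following properties.*

* *$P_FIz(X)=z$, and $P_FIz$ is $(C|z|_\infty/D)$-Lipschitz in each variable.*
* *$\|Iz\|_{\mathcal H}\le C\sqrt n\,|z|$. If all the $r_j$ are equal, then $\|Iz\|_{\mathcal H}\le C|z|$.*
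* *If $F=\{-1,1\}^D$, then $P_FIz$ is homogeneous of degree larger than one.*

**Proof.** In the $j$th univariate RKHS, consider
$$\varphi_{0j}(s)=r_j\Big(\frac s{\sqrt D}\Big),\qquad\varphi_{1j}(s)=\frac D{2\lambda_j}\Big[r_j\Big(\frac{s-1}{\sqrt D}\Big)-r_j\Big(\frac{s+1}{\sqrt D}\Big)\Big].$$
These functions are orthogonal, with squared norms $1$ and at most $D/\lambda_j$. By Taylor's formula, they equal $1+O(1/D)$ and $s+O(1/D)$ in $C^1[-1,1]$. Their affine extensions from $F_j$ satisfy the same estimates in Lipschitz norm.

Take an integer $q'>2M$, put $q=2q'+1$, and define
$$\psi_t(x)=D^{-q}\sum_{|A|=q}(x^{(t)})^A\prod_{j\in A}\varphi_{1j}(x_j)\prod_{j\notin A}\varphi_{0j}(x_j).$$
Then $\|\psi_t\|_{\mathcal H}\le C$, and
$$P_F\psi_t(x)=\Phi(x)\,D^{-q}e_q(\rho(x)\circ x^{(t)}).$$
Here $\Phi\in[c,1]$ is $O(1/D)$-Lipschitz in each variable, and $\rho_j(x)=x_j+O(1/D)$ is an $O(1)$-Lipschitz function of $x_j$.

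By (4) and Lemma 1, the matrix $\Gamma=(P_F\psi_t(x^{(s)}))_{s,t}$ has diagonal entries at least $c$ and off-diagonal entries $O((\log D/\sqrt D)^q)=o(1/n)$. Hence $\Gamma^{-1}$ is bounded as an operator on $\ell^2$ and on $\ell^\infty$. Put $Iz=\sum_t(\Gamma^{-1}z)_t\psi_t$.

By Lemma 1, $|\partial_iP_F\psi_t(x)|\le CD^{-1}\eta(x\circ x^{(t)})^{2q'}$ for almost every $x_i$. The Gram matrix of the tensors $(x^{(t)}/\sqrt D)^{\otimes q'}$ has norm at most $1+n(\log D/\sqrt D)^{q'}\le2$. Thus $\sum_t(x\cdot x^{(t)}/D)^{2q'}\le2$ on the cube. Since $nD^{-q'}\le1$, the Lipschitz bound follows.

The first norm bound follows from the triangle inequality. If the $r_j$ are equal, then $|\langle\psi_s,\psi_t\rangle_{\mathcal H}|\le CD^{-q}|e_q(x^{(s)}\circ x^{(t)})|$. The Gram matrix of the $\psi_t$ then has bounded norm, which gives the second bound. The last claim holds because $\varphi_{0j}$ is even and $\varphi_{1j}$ is odd. ∎

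### A.5 One homogeneous component of a non-negative function

For $G=\sum_AG_A\varepsilon^A$ on $\{-1,1\}^D$, put $N(G)^2=\sum_{A\ne\emptyset}\Lambda^{-|A|}G_A^2$. With $m$ and $n$ as in Theorem 2, define a seminorm on vectors $Z=(Z_A)_{|A|=m}$ by
$$\Theta(Z)=\sup\Big\{\Big|\sum_{|A|=m}G_AZ_A\Big|:\ G\ge0,\ G_\emptyset\le1,\ N(G)^2\le n/D\Big\}.$$

**Lemma 4.** *For a standard Gaussian vector $Z$, we have $\mathbb E\Theta(Z)^2\le C\sqrt{nD^{m-2}}$.*

**Proof.** Let $w^2=(nD^{m-2})^{-1/2}$, which is $o(D^{1-m})$. Put
$$H=w\sum_{|A|=m}Z_A\varepsilon^A,\qquad\nu=e^{H-\mathbb EH^2/2},\qquad S=\nu-1-H,\qquad\Gamma=w^2e_m.$$
For $G$ as in the definition of $\Theta$, expanding $\operatorname{av}(\nu G)\ge0$ gives
$$-w\sum_{|A|=m}G_AZ_A\le\operatorname{av}\nu+\sqrt{n/D}\,\Big(\sum_{A\ne\emptyset}\Lambda^{|A|}S_A^2\Big)^{1/2}.$$
Since $\mathbb E\,\nu(\varepsilon)\nu(\varepsilon')=e^{\Gamma(\varepsilon\circ\varepsilon')}$ and $\mathbb E\,\nu(\varepsilon)H(\varepsilon')=\Gamma(\varepsilon\circ\varepsilon')$, we have
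$$\mathbb E(\operatorname{av}\nu)^2=\operatorname{av}e^\Gamma,\qquad\mathbb E\sum_{A\ne\emptyset}\Lambda^{|A|}S_A^2=\operatorname{av}\big[(e^\Gamma-1-\Gamma)K_{\ge1}\big].$$
By Lemma 1, $|\Gamma|\le Cw^2(D\eta)^m=o(D\eta^2)$. By (3), each fixed moment of $e^{|\Gamma|}$ is therefore bounded, and each fixed $L^s$ norm of $\Gamma$ is $O(\beta)$, where $\beta=w^2D^{m/2}$.

Split the last average into even and odd parts in $\varepsilon$. The even parts of the two factors have $L^2$ norms $O(\beta^2)$ and $O(1/D)$. If $m$ is even, the first factor has no odd part. If $m$ is odd, then $m\ge3$ and $\beta\le D^{-1/2}$, and the odd parts have norms $O(\beta^3)$ and $O(D^{-1/2})$. In both cases the average is $O(\beta^2/D)$.

Applying the same argument to $-Z$, we get $\mathbb E\Theta(Z)^2\le Cw^{-2}(1+nD^{m-2}w^4)=2Cw^{-2}$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

For a probability measure $\mu$ on $\{-1,1\}^D$, put $\mu_A=\int\varepsilon^Ad\mu$ and $d(\mu)^2=\sum_{A\ne\emptyset}\Lambda^{|A|}\mu_A^2$. With $R=\delta^{-4}D^{(1-p)/2}$, define
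$$\Psi(J)=\sup\Big\{\operatorname{av}G_J-\int G_J\,d\mu:\ d(\mu)\le R\Big\}\ge0 .$$
Item 1 is clear. Item 2 follows from the Cauchy–Schwarz inequality and $2^{|A|}w_A^2\le\Lambda^{|A|}$. For item 3, we construct a suitable random measure $\mu$.

Let $H_J$ be the part of $G_J$ of degree at least $p$. Let $\langle\cdot\rangle_J$ be the Gibbs measure proportional to $\exp(-\delta^{-1}\sqrt D\,H_J)$. Its entropy is at most $D\log2$, so $\langle H_J\rangle_J\le\min H_J+\delta\sqrt D$. Put
$$J^\delta=(1-\delta)J+\sqrt{1-(1-\delta)^2}\,J',$$
with $J'$ an independent copy of $J$. Let $\mu$ be the average of $\langle\cdot\rangle_{J^\delta}$ over $J'$.

We have $\mathbb E[J\mid J^\delta]=(1-\delta)J^\delta$, and $\mu$ is independent of the coefficients of degree less than $p$. Hence
$$\mathbb E\Big[\operatorname{av}G_J-\int G_J\,d\mu\Big]\ge(1-\delta)(E_p-\delta\sqrt D). \tag{7}$$
We claim that
$$\mathbb E\,d(\mu)^2\le C\delta^{-6}D^{1-p}. \tag{8}$$
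This gives $\mathbb P(d(\mu)>R)\le C\delta^2$. The variance of $G_J(\varepsilon)$ is at most $e^\lambda$, so $\mathbb E\max|G_J|^2\le CD$ and $E_p\le C\sqrt D$. By the Cauchy–Schwarz inequality, the event $d(\mu)>R$ contributes at most $C\delta\sqrt D$ to (7). Item 3 follows.

It remains to prove (8). Write $\partial_A$ for $\partial/\partial J_A$. The Hermite expansion of $J\mapsto\langle\varepsilon^A\rangle_J$ gives
$$\mathbb E\mu_A^2=\sum_{s\ge0}\frac{(1-\delta)^{2s}}{s!}\sum_{|A_1|,\dots,|A_s|\ge p}\big(\mathbb E\,\partial_{A_1}\cdots\partial_{A_s}\langle\varepsilon^A\rangle_J\big)^2 .$$
For a sign vector $\varsigma$, the change of variables $J_B\mapsto\varsigma^BJ_B$ multiplies $\langle\varepsilon^A\rangle_J$ by $\varsigma^A$. So the inner expectation vanishes unless $A$ is the symmetric difference of $A_1,\dots,A_s$.

Applying $\partial_B$ to the Gibbs average of a function of $i$ replicas gives the Gibbs average of a function of $i+1$ replicas. The supremum norm is multiplied by at most $2i\,\delta^{-1}\sqrt D|w_B|$. Therefore
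$$|\partial_{A_1}\cdots\partial_{A_s}\langle\varepsilon^A\rangle_J|\le2^ss!\prod_{i=1}^s\delta^{-1}\sqrt D\,|w_{A_i}| .$$
The contribution $t_s$ of level $s$ to $\mathbb E\,d(\mu)^2$ thus satisfies $t_0=0$ and
$$t_s\le(4D/\delta^2)^s\,s!\,\operatorname{av}\big(K_{\ge p}^s\,K_{\ge1}\big).$$
We bound these averages by Lemma 1 and (3).

* For $s=1$, the average equals $\operatorname{av}K_{\ge p}^2\le CD^{-p}$.
* For $s=2$, parity gives $\operatorname{av}(K_p^2K_1)=0$. The remainder $K_{\ge p}^2K_{\ge2}+K_{\ge p+1}(K_{\ge p}+K_p)K_1$ is $O(\eta^{2p+2})$. So the average is at most $CD^{-p-1}$.
* For $3\le s\le\delta^{-1}\log^2D$, we get
$$t_s\le\big(C\delta^{-2}s^{1+p/2}D^{1-p/2}\big)^sD^{-1/2}.$$
The term in parentheses is at most $D^{-1/4}$, because $\delta\ge D^{-1/(8p)}$ and $p\ge3$. Using this for $s-3$ of the factors, these levels sum to at most $C\delta^{-6}D^{5/2-3p/2}\le C\delta^{-6}D^{1-p}$.
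* Since $|\langle\varepsilon^A\rangle_J|\le1$, the levels $s>\delta^{-1}\log^2D$ contribute at most $e^{-2\log^2D}\sum_A\Lambda^{|A|}\le e^{2\lambda-2\log^2D}$.

This proves (8). ∎

### Proof of Theorem 1

**Step 1: a feasible pair of polynomial norm.** The process $\xi$ has a $C^1$ version. The spectral representation of $k$ gives
$$\operatorname{Var}\partial_i\xi(x)\le\lambda/D,\qquad\mathbb E(\partial_i\xi(x)-\partial_i\xi(x'))^2\le C|x-x'|^2/D^2.$$
Sudakov–Fernique comparison with a linear process yields $\mathbb E\sup\partial_i\xi\le C$ over the cube. By concentration and a union bound, the set $B=\{f:\max_i\|\partial_if\|_\infty\le C_0\}$ has $p_B\ge1/2$ for some constant $C_0$.

Let $x^*=(2\lambda/\lambda_j)_{j\le D}$, whose entries are bounded and at least $2$, and put
$$g_0=D\,\big(k(\cdot,x^*)-k(\cdot,-x^*)\big).$$
Then $\|g_0\|_{\mathcal H}\le2D$. On the cube, Taylor's formula gives $\partial_ig_0\ge c$ and
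$$\log k(x,x^*)-\log k(x,-x^*)=4\lambda\ell(x)/D+O(1/D).$$
Thus $|g_0|\le C(|\ell|+1)$, and so $|P_Fg_0|\le C(|\ell|+\sqrt D)$.

Under Condition 2(a), take $g=Cg_0$ with $C$ large, and $\omega_0=(y-P_Fg(X))/\tau$. Under Condition 2(b), take $\omega_0=0$ and
$$g=D^Mg_0+I\big(y-D^MP_Fg_0(X)\big).$$
After applying $P_F$, the second term is $O(D^{M-1/2}\log D)$-Lipschitz in each variable, by Lemma 3. In both cases, all difference quotients of $P_Fg$ are at least $C_0$. Hence Lemma 2 applies, with $|W_0|^2+n\le D^{M'}$ for a constant $M'\ge1$.

We can write $W_0+V=W'+\Delta$ with $|\Delta|\le|W_0|+\chi$. So $|\Delta|\le3D^{M'}$, except with probability $e^{-D^{2M'}/2}$. Fix an integer $p\ge2M'+3$.

**Step 2: a non-negative field has a large mean.** Let $S$ be a set of at least $D-1$ variables. Let $G[W']$ be a field on $\prod_{j\in S}F_j$ that is linear in $\xi$ and has covariance $\prod_{j\in S}r_j((u_j-u_j')/\sqrt D)$. Let $\nu$ be the law of $(U_j)_{j\in S}$ when $x$ is uniform. We claim that, for some $c_1>0$,
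$$\mathbb P\Big(G[W'+\Delta]\ge0,\ \int G[W'+\Delta]\,d\nu\le c_1\sqrt D,\ |\Delta|\le3D^{M'}\Big)\le2e^{-cD^p}. \tag{9}$$

Draw $U,U'$ independently from $\nu$, and consider the box $\prod_j\{U_j,U_j'\}$. We have $\mathbb E(U_j-U_j')^2\ge2/3$, so each side has length at least $1/2$ with probability at least $1/10$. Call the box *wide* if at least $D/20$ sides are that long. This has probability at least $3/4$.

The expected vertex average of a function over the box is its $\nu$-integral. On the event in (9), Markov's inequality then shows that at least half of the boxes are wide and have vertex average at most $4c_1\sqrt D$. By Fubini's theorem, it suffices to bound by $e^{-cD^p}$ the probability of the corresponding event on one fixed wide box.

Index its vertices by signs, and put $\rho_j=r_j((U_j-U_j')/\sqrt D)$. On the box, $G[W']$ has the form $G_J$ of Proposition 1, with
$$w_A^2=\prod_{j\in A}\frac{1-\rho_j}2\prod_{j\in S\setminus A}\frac{1+\rho_j}2\le\Big(\frac\lambda D\Big)^{|A|}$$
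for $A\subseteq S$, and $w_A=0$ otherwise. The $J_A$ with $w_A\ne0$ are orthonormal linear functionals of $W'$.

We have $E_p\ge c_2\sqrt D$. Indeed, choose $p$ disjoint blocks of $\lfloor D/(20p)\rfloor$ long sides. Keep only the sets $A$ made of one element from each block; by Jensen's inequality, this does not increase the expected maximum. These sets have $w_A^2\ge cD^{-p}$. Set all signs outside the first block to $1$ and maximize over the first block. The result is a sum of at least $cD$ absolute values of Gaussian variables, each of variance at least $c/D$.

Take $\delta$ to be a small constant, so that $\mathbb E\Psi\ge c_2\sqrt D/2$, and put $c_1=c_2/16$. By item 2 of Proposition 1, the shift $\Delta$ changes $\Psi$ by at most $1$. By item 1, the event on the box then forces $\Psi(J)\le c_2\sqrt D/4+1$. By concentration, this has probability at most $e^{-cD^p}$, which proves (9).

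**Step 3: slopes.** For $u\in\prod_{j\ne i}F_j$, let $Z_i(u)$ be the slope of the univariate function $x_i\mapsto Y(x_i,u)$. It is non-negative when $Y\in\mathcal C$, and $b_i(Y)=\int Z_i\,d\nu$. The covariance of $Z_i$ is $v_i$ times that of Step 2, where
$$v_i=9\,\mathbb E\Big[x_ix_i'\,r_i\Big(\frac{U_i-U_i'}{\sqrt D}\Big)\Big]=\frac{\lambda_i}D+O(D^{-2}).$$
Here $(x_i',U_i')$ is an independent copy of $(x_i,U_i)$, and we used $\mathbb E x_iU_i=1/3$.

Apply (9) to each $Z_i/\sqrt{v_i}$, and then apply (6). For a constant $c_3>0$, we obtain
$$\Pi\big(\min_ib_i(Y)<2c_3\big)\le2e^{D^{M'}}\big(2De^{-cD^p}+e^{-D^{2M'}/2}\big)^{1/2}\le e^{-D}.$$
Since $b_i(Y)\ge0$ under $\Pi$, it follows that $b_i(\overline Y)\ge c_3$. The two error bounds follow from $\|f\|_2^2\ge\frac13\sum_ib_i(f)^2$, because $b_i(f_0)=0$ for every inactive variable.

**Step 4: variance and positivity.** Given (1), the probability of $Y\in\mathcal C$ conditionally on $Y(x)=s$ is log-concave in $s$. So under $\Pi$, the law of $Y(x)$ is a Gaussian law of variance at most one, reweighted by a log-concave function. Its variance is at most one by the Brascamp–Lieb inequality [6].

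For positivity, take $B=\{\|f\|_\infty\le C_0\sqrt D\}$, which has $p_B\ge1/2$ by the argument of Step 1. Take $g=C\sqrt D\,k(\cdot,0)$ with $C$ large, noting that $k(\cdot,0)\ge c$ on the cube. Then apply (9) to $G=\xi$, followed by (6). ∎

### Proof of Theorem 2

Let $\theta=(1-r(2/\sqrt D))/2$, so that $\theta\le\lambda/D$ and $\theta=\lambda/D+O(D^{-2})$. Then
$$Y=\sum_Aw_{|A|}J_Ax^A,\qquad w_j^2=\theta^j(1-\theta)^{D-j},$$
with independent standard Gaussian $J_A$. We may replace $\xi$ by $Y$, and $\mathcal H$ by the space of multiaffine functions with $\|f\|_{\mathcal H}^2=\sum_Af_A^2/w_{|A|}^2$. The map $P_F$ is a contraction onto this space, so Lemma 3 remains valid. Note that $\|f\|_2^2=\sum_A3^{-|A|}f_A^2$ and $b_i(f)=f_{\{i\}}$.

We write $f=f_{\rm lo}+f_{\rm hi}$, where the two parts contain the degrees at most $m+1$ and at least $m+2$. Let $k_{\rm hi}$ be the kernel of $Y_{\rm hi}$, and put
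$$a^{(D)}=\mathbb E\max\partial_1Y_{\rm hi},\qquad v=\int k_{\rm hi}(x,x)\,dx\in[c,1].$$

**Step 1: the constant.** The maximum defining $a^{(D)}$ is attained at a vertex. By (4), the covariance of $D\,\partial_1Y_{\rm hi}$ on $\{-1,1\}^{D-1}$ is
$$D^2\sum_{j\ge m+1}w_{j+1}^2e_j(\varepsilon\circ\varepsilon')=(D-1)\,\zeta_m\Big(\frac{\varepsilon\cdot\varepsilon'}{D-1}\Big)+O(1),$$
uniformly. If two centered Gaussian vectors of length $N$ have covariances that differ entrywise by $O(1)$, their expected maxima differ by $O(\sqrt{\log N})$ [8]. Hence $a^{(D)}\to a_m$.

**Step 2: properties of the design.** Define
$$u=\sum_t\ell(x^{(t)})\,k_{\rm hi}(\cdot,x^{(t)}),\qquad T_A=\frac1n\sum_t\ell(x^{(t)})(x^{(t)})^A-\int\ell(x)x^Adx .$$
For $|A|=m$, let $T^{(i)}_A=T_{A\cup\{i\}}$ if $i\notin A$, and $T^{(i)}_A=0$ otherwise. Put $\gamma_1=(m+1-\kappa)/20$. We show that, with probability tending to one, $X$ is well spread and
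$$n\|h\|_2^2\prec|(h,\omega)|^2\quad\text{for all }(h,\omega)\in\mathcal N, \tag{10}$$
$$\max_i\|\partial_iu\|_\infty\le D^{-\gamma_1},\qquad|u(X)-v\,\ell(X)|^2\le nD^{1-\gamma_1}, \tag{11}$$
$$\sum_{|A|\le m}T_A^2\prec D^{m+1}/n,\qquad\sum_i\Theta(T^{(i)})^2\prec D\sqrt{D^m/n}. \tag{12}$$

*Proof of (10).* The orthonormal features $(3^{|A|/2}x^A)_{|A|\le m}$ have squared norm $O(D^m)$. The lower Chernoff bound gives $|h_{\le m}(X)|^2\ge\frac n2\|h_{\le m}\|_2^2$ for all $h$.

For $j>m$, the features $(w_jx^A)_{|A|=j}$ have squared norm at most $\lambda^j/j!$ and second moment matrix at most $(\lambda/D)^jI$. Summing the upper Chernoff bound over $j$, the kernel matrix of the degrees above $m$ has expected norm $O(\log D)$. So $|h_{>m}(X)|^2\prec\|h\|_{\mathcal H}^2$ for all $h$.

Now use $h_{\le m}(X)=-h_{>m}(X)-\tau\omega$ and $\|h_{>m}\|_2^2\le(\lambda/D)^{m+1}\|h\|_{\mathcal H}^2$.

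*Proof of (11).* Fix $i$ and a vertex $\varepsilon$, and put $\eta_t=\eta(\varepsilon\circ x^{(t)})$. The terms of $\partial_iu(\varepsilon)$ are independent and centered. By Lemma 1, they are bounded by $C|\ell(x^{(t)})|\eta_t^{m+1}/D$.

Truncate each term to the event $\{|\ell(x^{(t)})|\le\sqrt D\log D,\ \eta_t\le2D^{-1/5}\}$. This changes its mean by less than any power of $D$. The truncated terms have size $\prec D^{-11/10}$, since $m\ge2$, and variance $\prec D^{-m-2}$. By Bernstein's inequality, their sum has absolute value
$$\prec\sqrt{nD^{-m-1}}+D^{-1/10},$$
except with probability $2e^{-D}$. This allows a union bound over $i$ and $\varepsilon$.

For a well spread design, every discarded term has $|\varepsilon\cdot x^{(t)}|>D^{4/5}$. If there are $N$ such terms, bounding the norm of their Gram matrix gives $ND^{8/5}\le D(D+N\sqrt D\log D)$. So $N\le2D^{2/5}$, and their total is $\prec D^{-1/10}$. As $\partial_iu$ is multiaffine, the first bound follows.

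For the second bound, write
$$u(x^{(t)})-v\ell(x^{(t)})=\big(k_{\rm hi}(x^{(t)},x^{(t)})-v\big)\ell(x^{(t)})+\sum_{s\ne t}\ell(x^{(s)})k_{\rm hi}(x^{(t)},x^{(s)}).$$
Changing one coordinate changes $k_{\rm hi}(x,x)$ by at most $\theta$, so its variance is $O(1/D)$. The first term thus has second moment $\prec1$. Given $x^{(t)}$, the terms of the sum are independent and centered. Since $|\ell|\le D$ and $\iint k_{\rm hi}^2\le CD^{-m-2}$, the sum has second moment at most $CnD^{-m}\le CD^{1-20\gamma_1}$. Markov's inequality concludes.

*Proof of (12).* The first bound follows from $\mathbb ET_A^2\le D/n$. For the second, symmetrize $T^{(i)}$ with Gaussian multipliers. Given $X$, the resulting vector is Gaussian, and its covariance $\Sigma$ satisfies
$$\|\Sigma\|\le n^{-2}\max_t\ell(x^{(t)})^2\,\Big\|\sum_t\phi_t\phi_t^\top\Big\|,\qquad\phi_t=((x^{(t)})^A)_{|A|=m}.$$
Hoeffding's inequality and the upper Chernoff bound give $\mathbb E\|\Sigma\|\prec D/n$. By Jensen's inequality, replacing $\Sigma$ by $\|\Sigma\|I$ does not decrease the second moment of $\Theta$. Lemma 4 then gives $\mathbb E\Theta(T^{(i)})^2\prec\sqrt{D^m/n}$, and Markov's inequality concludes.

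From now on, we fix such a design and any $y$ with $|y|_\infty\le D^{1/4}$. All the estimates below are uniform in these choices.

**Step 3: a candidate for the posterior mean.** Put $a'=a^{(D)}+D^{-\gamma_1/2}$ and $\beta=a'/(v+\tau^2)$. Define
$$z=y+\beta\,(u(X)-v\ell(X)),\qquad g=a'\ell-\beta u+Iz,\qquad\omega_0=-\beta\tau\,\ell(X).$$
Then $g(X)+\tau\omega_0=y$. Since $u(0)=0$, (11) gives $|z|_\infty\le CD^{1-\gamma_1}$ and $|z|^2\le CnD^{1-\gamma_1}$. Also $\|\ell\|_{\mathcal H}^2\le CD^2$ and $\|u\|_{\mathcal H}^2=\ell(X)\cdot u(X)\prec nD$. With Lemma 3, we obtain
$$\partial_ig=a'+O(D^{-\gamma_1}),\qquad\|a'\ell+Iz\|_{\mathcal H}^2\le CnD^{1-\gamma_1},\qquad|W_0|^2\prec nD .$$

Let $B$ be the set of $f$ such that $|f_A|\le w_{|A|}D^{-m-2}$ for $|A|\le m+1$, and $\max_i\|\partial_if_{\rm hi}\|_\infty\le a^{(D)}+D^{-1/4}$. Then $g+B\subseteq\mathcal C$. The condition on $f_{\rm hi}$ has probability at least $1/2$ by concentration, because $\operatorname{Var}\partial_iY_{\rm hi}\le\lambda/D$. Hence
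$$p_B\ge\exp(-CD^{m+1}\log D). \tag{13}$$

**Step 4: a typical event.** Apply Proposition 1 to $\theta^{-1/2}\partial_iY$, with $p=m+1$ and $\delta=D^{-\gamma_1/p}$. This gives functions $\Psi_i$ of $(J_{A\cup\{i\}})_{A\not\ni i}$. Put $\Psi^*=\sqrt\theta\sum_i\Psi_i$, regarded as a function on $\mathcal H$. Then
$$\Psi^*(f)\le\sum_ib_i(f)\quad\text{for }f\in\mathcal C,\qquad\mathbb E\Psi^*(Y)\ge D(a^{(D)}-C\delta).$$
By item 2 and $|A|2^{1-|A|}\le1$, the function $\Psi^*$ is Lipschitz with constant $L=\sqrt\lambda\,\delta^{-4}D^{-m/2}$.

Write $V=(h,\omega)$. Let $Q=(\log D)^C\sqrt{nD}$, with $C$ so large that $p_B^{-1}e^{|W_0|^2-Q^2/4}\to0$. Let $E_0$ be the set of $V$ with the following four properties.

(i) $\Psi^*(g+h)\ge D(a^{(D)}-C\delta)-CLQ$.

(ii) $\|h\|_2^2\prec D$.

(iii) $|\langle a'\ell+Iz,h\rangle_{\mathcal H}|\le Q\|a'\ell+Iz\|_{\mathcal H}$.

(iv) $h=h'+h''$, where $h'_{\rm lo}=0$, $\max_i\|\partial_ih'\|_\infty\le C$ and $\|h''\|_{\mathcal H}\le CQ$.

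Each property fails with probability $O(e^{-Q^2/2})$, for the following reasons.

* For (i), use concentration of $\Psi^*(Y)$ and $\|g+h-Y\|_{\mathcal H}\le|W_0|+\chi$.
* For (ii), (10) shows that $\|h\|_2$ is a Lipschitz function of $W'$ with constant $\prec n^{-1/2}$. Its mean is at most one.
* Property (iii) is a Gaussian tail bound.
* For (iv), apply the neighborhood form of concentration to $Y_{\rm hi}$. Then include $Y_{\rm lo}$ and $h-Y$ in $h''$. They are images of standard Gaussian vectors of dimensions $O(D^{m+1})$ and $n$ under contractions, and both dimensions are at most $Q^2$.

By (6), $\Pi(W-W_0\in E_0)\to1$.

**Step 5: approximate optimality of the candidate.** We claim that there is $\gamma>0$, depending only on $\kappa$, such that
$$V\in E_0\ \text{ and }\ g+h\in\mathcal C\quad\Longrightarrow\quad\langle W_0,V\rangle\ge-nD^{1-\gamma}. \tag{14}$$
Since $\langle u,h\rangle_{\mathcal H}=\ell(X)\cdot h_{\rm hi}(X)$ and $h(X)+\tau\omega=0$, we have
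$$\langle W_0,V\rangle=\langle a'\ell+Iz,h\rangle_{\mathcal H}+\beta\,\ell(X)\cdot h_{\rm lo}(X).$$
By (iii), the first term has absolute value $\prec nD^{1-\gamma_1/2}$. For the second, $0<\beta\le C$ and
$$\frac1n\,\ell(X)\cdot h_{\rm lo}(X)=\frac13\sum_ib_i(h)+\sum_{|A|\le m}h_AT_A+\sum_{|A|=m+1}h_AT_A .$$
We treat the three sums in turn.

We have $b_i(g)=a'$ and $LQ\prec D^{1-6\gamma_1}$. Hence (i) and $g+h\in\mathcal C$ give $\sum_ib_i(h)\ge-C\delta D$.

By (ii) and (12), the second sum has absolute value $\prec D\sqrt{D^m/n}$.

For the third sum, we use the constraint again. By (iv), the functions $G_i=\partial_ih''+C_1$ are non-negative for a constant $C_1$. By (ii), $\sum_i(G_i)_\emptyset^2\prec D$. Moreover,
$$\sum_iN(G_i)^2\le\sum_A|A|\Lambda^{1-|A|}(h''_A)^2\le\frac\lambda D\|h''\|_{\mathcal H}^2\prec n .$$
The definition of $\Theta$, the Cauchy–Schwarz inequality and (12) now give
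$$(m+1)\Big|\sum_{|A|=m+1}h_AT_A\Big|\le\sum_i\Theta(T^{(i)})\Big((G_i)_\emptyset+\sqrt{D/n}\,N(G_i)\Big)\prec D\,(D^m/n)^{1/4}.$$
Since $\kappa>m$, this proves (14). Decreasing $\gamma$ if necessary, (13) also gives $p_B\ge\exp(-nD^{1-\gamma})$.

**Step 6: conclusion.** Let $E_1=\{V:\|h\|_2^2>D^{1-\gamma/2}\}$. Combining (5), (14) and the concentration bound used for (ii), we get
$$\Pi(W-W_0\in E_0\cap E_1)\le\exp\big(2nD^{1-\gamma}-nD^{1-\gamma/2}/(\log D)^C\big)\longrightarrow0 .$$
Thus $\|Y-g\|_2^2\le D^{1-\gamma/2}$ with $\Pi$-probability tending to one. By Theorem 1, $\mathbb E_\Pi\|Y-\overline Y\|_2^2\le1$. Hence $\|\overline Y-g\|_2=o(\sqrt D)$.

Finally, $g-a'\ell$ is multiaffine with no constant term, so
$$\|g-a'\ell\|_2^2\le\sum_i\|\partial_ig-a'\|_2^2\le CD^{1-2\gamma_1}.$$
Since $a'\to a_m$ and $\|\ell\|_2^2=D/3$, the theorem follows. ∎

### Proof of Corollary 1

We have $|y|_\infty\le D^{1/4}$ with probability tending to one, so item 1 follows from Theorem 2.

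For item 2, Chebyshev's inequality places the credible interval within a bounded distance of $\overline Y(x)$. So coverage at $x$ requires $|\overline Y(x)|\le C$. For $x$ uniform, Theorem 2 and the central limit theorem show that $\overline Y(x)/\sqrt D$ is asymptotically $\mathcal N(0,a_m^2/3)$. This law has no atom at zero.

For item 3, $f_0$ is a feasible interpolant, so $\|\widehat Y\|_{\mathcal H}^2\le\|f_0\|_{\mathcal H}^2\le CD^d$. The difference $\widehat Y-f_0$ vanishes on $X$. By (10), $\|\widehat Y-f_0\|_2^2\prec D^{d-\kappa}$. The argument for the kriging mean is the same. ∎

### Proof of Proposition 2

Let $h$ be the minimizer for all $n+1$ observations, with residuals $R_t=y_t-P_Fh(x^{(t)})$. Let $h+\Delta$ be the minimizer for the first $n$. Adding the two first-order optimality inequalities gives
$$\|\Delta\|_{\mathcal H}^2\le\tau^{-2}|R_{n+1}|\,|P_F\Delta(x^{(n+1)})| .$$
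Since $|P_F\Delta|\le\sigma\|\Delta\|_{\mathcal H}$, we get $|P_F\Delta(x^{(n+1)})|\le(\sigma^2/\tau^2)|R_{n+1}|$. So the prediction error is at most $(1+\sigma^2/\tau^2)|R_{n+1}|$.

Comparing $h$ with the feasible function $0$ gives $\sum_tR_t^2\le\sum_ty_t^2$. By exchangeability, $\mathbb ER_{n+1}^2\le\mathbb Ey_1^2$. The same proof applies without the constraint. ∎

## References

1. A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.*, 2017.
2. F. Bachoc, A. F. López-Lopera and O. Roustant. Sequential construction and dimension reduction of Gaussian processes under constraints. arXiv:2009.04188.
3. V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
4. E. Bolthausen, J.-D. Deuschel and O. Zeitouni. Entropic repulsion of the lattice free field. *Comm. Math. Phys.*, 1995.
5. O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2002.
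6. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
7. S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221.
8. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
9. S. Chatterjee. Spin glass phase at zero temperature in the Edwards–Anderson model. arXiv:2301.04112.
10. W.-K. Chen, H. Kim and A. Sen. Disorder chaos in short-range, diluted, and Lévy spin glasses. arXiv:2404.09409.
11. M. Deronzier, A. F. López-Lopera, F. Bachoc, O. Roustant and J. Rohmer. Block-additive Gaussian processes under monotonicity constraints. arXiv:2407.13402.
12. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
13. L. Grammont, F. Bachoc and A. F. López-Lopera. Error bounds for a kernel-based constrained optimal smoothing approximation. arXiv:2407.09040.
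14. B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
15. C. Hvarfner, E. O. Hellsten and L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. *ICML*, 2024.
16. A. K. Jensen. Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.
17. J. Kim and S. Mak. Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.
18. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. A. F. López-Lopera, F. Bachoc, N. Durrande and O. Roustant. Finite-dimensional Gaussian approximation with linear inequality constraints. arXiv:1710.07453.
20. A. F. López-Lopera, F. Bachoc and O. Roustant. High-dimensional additive Gaussian processes under monotonicity constraints. arXiv:2205.08528.
21. H. Maatouk and X. Bay. Gaussian process emulators for computer experiments with inequality constraints. arXiv:1606.01265.
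22. H. Maatouk, D. Rullière and X. Bay. Bayesian analysis of constrained Gaussian processes. *Bayesian Anal.*, doi:10.1214/24-BA1429.
23. D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.*, 2014.
24. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
25. S. Zhou, P. Ray, D. Pati and A. Bhattacharya. Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.
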